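# A Short Proof of the Existence Theorem for Quasi Mixed Equilibrium Problems with $(f,g,h)$-Quasimonotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Liu, Migórski and Zeng on quasi mixed equilibrium problems governed by a lower hemicontinuous, $(f,g,h)$-quasimonotone mapping on a bounded, closed and convex subset of a reflexive Banach space. The proof uses one sequence on a line segment, two convexity inequalities and the KKM lemma, with no division into cases. We keep their convexity and continuity assumptions and drop their hypothesis $g(x,y)+g(y,x)\ge 0$. For maximal monotone $h$, their results on unbounded sets follow under the same coercivity conditions, also without that hypothesis.

**Keywords** Quasi mixed equilibrium · KKM principle · $(f,g,h)$-Quasimonotonicity · Maximal monotonicity

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33

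## 1 Introduction

Equilibrium problems, in the formulation of Blum and Oettli [3], include variational inequalities, minimization problems and Nash games. Under monotonicity assumptions they are usually solved in two steps. Fan's KKM lemma [6] gives a solution of a dual problem, and Minty's argument along line segments [8] turns it into a solution of the original problem. Under quasimonotonicity the first step can fail, because the dual problem need not define a KKM mapping.

In [1], Aussel and Hadjisavvas overcame this obstacle for variational inequalities by an alternative: either the KKM property holds, or the dual problem has a local solution. Bianchi and Pini [2] and Castellani and Giuli [4] adapted the method to quasimonotone bifunctions. For related results on hemivariational inequalities, see [9, 10].

Liu, Migórski and Zeng [7] considered a problem involving a multi-valued mapping $F$ and three mappings $f,g,h$ of two variables. Their main existence result is [7, Theorem 3.3]. The theorems on quasimonotone bifunctions do not apply to it directly (see Example 4.1), and its proof goes through the alternative anew. The two cases now produce different dual inequalities, each with its own passage to the limit. One case also requires an exchange of the arguments of $g$, for which it is assumed that

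$$g(x,y)+g(y,x)\ge 0\quad\text{for all }x,y. \tag{1.1}$$

Our purpose is to prove this theorem by a single argument. At a point which is not a solution, we take a violated inequality and move slightly towards the point that violates it. If there is no solution at all, this one perturbation shows both that the dual sets have empty intersection and that they form a KKM mapping, which is impossible. No local dual problem is formed, and (1.1) is not used. Remark 3.2 identifies the ideas taken from earlier work.

Section 2 fixes the terminology. Section 3 contains the proof and then the extension to unbounded sets, for maximal monotone $h$ under a coercivity condition. Section 4 gives two examples concerning the hypotheses. We do not treat the results of [7] on optimal control or on compact sets without monotonicity.

## 2 Preliminaries

Throughout, $E$ is a real reflexive Banach space, $K\subset E$ is nonempty, closed and convex, and $F:K\rightrightarrows E^*$ has nonempty values. We are given $f:K\times K\to E$ and $g,h:K\times K\to\overline{\mathbb R}=[-\infty,+\infty]$. Put $\mathcal D(g)=\{x\in K: g(x,y)>-\infty\ \ \forall y\in K\}$, and define $\mathcal D(h)$ likewise. The problem of [7] is to find $x\in\mathcal D(g)\cap\mathcal D(h)$ and $x^*\in F(x)$ with

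$$\langle x^*,f(x,y)\rangle+g(x,y)+h(x,y)\ge 0,\quad\forall y\in K. \tag{2.1}$$

We use the usual convention $(+\infty)+(-\infty)=+\infty$. Then $a\ge b$ is equivalent to $a-b\ge0$ for all $a,b\in\overline{\mathbb R}$. A function is convex if its epigraph is convex, and concave if its negative is convex. As in [7], upper and lower semicontinuity (u.s.c., l.s.c.) are meant sequentially. Sums of convex functions are convex, and sums of weakly u.s.c. functions are weakly u.s.c.

**Definition 2.1** $F$ is *lower hemicontinuous* (l.h.c.) if, whenever $z_n\to x$ within a line segment of $K$ and $x^*\in F(x)$, there are $p_n\in F(z_n)$ converging weakly$^*$ to $x^*$.

**Definition 2.2** [7] $F$ is *$(f,g,h)$-quasimonotone* if, for all $x,y\in K$, $x^*\in F(x)$ and $y^*\in F(y)$,

$$\langle x^*,f(x,y)\rangle+g(x,y)>h(y,x)\ \Longrightarrow\ \langle y^*,f(x,y)\rangle+g(x,y)\ge h(y,x).$$

**Definition 2.3** [3, 7] A bifunction $h$ vanishing on the diagonal is *maximal monotone* if, for every $x\in K$ and every convex function $\psi$ on $K$ with $\psi(x)=0$,

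$$\psi\ge h(\cdot,x)\text{ on }K\ \Longrightarrow\ \psi\ge-h(x,\cdot)\text{ on }K.$$

If $g$ is real-valued, only real-valued $\psi$ are tested. Otherwise $\psi$ may also take the value $+\infty$.

In [7] this definition is written for real-valued functions and is then applied to $\psi=\langle x^*,f(x,\cdot)\rangle+g(x,\cdot)$. Our convention on $\psi$ makes that usage explicit. Example 4.2 shows that it is needed when $g$ takes infinite values.

We use two standard facts. A closed convex subset of $E$ is weakly closed (Mazur). A bounded, weakly sequentially closed subset of $E$ is weakly compact (reflexivity and Eberlein–Šmulian). The only other result needed is the following.

**Lemma 2.4** [6] *Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $G(y)$, $y\in K$, be compact subsets of that space. Suppose that $G$ is a KKM mapping, that is,*

$$\operatorname{conv}\{y_1,\dots,y_N\}\subset G(y_1)\cup\dots\cup G(y_N)$$

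*for every finite subset $\{y_1,\dots,y_N\}$ of $K$. Then $\bigcap_{y\in K}G(y)\ne\emptyset$.*

## 3 Existence Theorems

We begin with the main theorem. Its hypotheses are those of [7, Theorem 3.3], with (1.1) deleted.

**Theorem 3.1** *Let $K$ be a nonempty, bounded, closed and convex subset of a real reflexive Banach space $E$. Suppose that, for all $x,y\in K$:*

- (i) *$f(x,y)=-f(y,x)$, $f(\cdot,y)$ is continuous, and $f(x,\cdot)$ is affine;*
- (ii) *$g(x,x)=0$, $g(\cdot,y)$ is weakly u.s.c., and $g(x,\cdot)$ is convex;*
- (iii) *$h(x,x)=0$, $h(\cdot,y)$ is concave, and $h(x,\cdot)$ is convex and l.s.c.;*
- (iv) *$F$ has nonempty values and is l.h.c. and $(f,g,h)$-quasimonotone.*

*Then there is $x\in K$ such that*

$$\langle x^*,f(x,y)\rangle+g(x,y)\ge h(y,x),\quad\forall y\in K,\ \forall x^*\in F(x). \tag{3.1}$$

*If, in addition, $h$ is maximal monotone, then $x$ and any $x^*\in F(x)$ solve problem (2.1).*

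*Proof* For $p\in E^*$ and $x,y\in K$ put

$$\Phi_p(x,y)=\langle p,f(x,y)\rangle+g(x,y)-h(y,x),$$

$$G(y)=\{x\in K:\ \Phi_{y^*}(x,y)\ge0\ \text{ for all }y^*\in F(y)\}.$$

The function $\Phi_p(x,\cdot)$ is convex and vanishes at $x$. The function $\langle p,f(\cdot,y)\rangle-h(y,\cdot)$ is concave and u.s.c., hence weakly u.s.c. By (ii), $\Phi_p(\cdot,y)$ is weakly u.s.c., so each $G(y)$ is weakly compact. For $y,z\in K$, quasimonotonicity gives

$$z\notin G(y)\ \Longrightarrow\ \Phi_p(z,y)\le0\ \text{ for all }p\in F(z). \tag{3.2}$$

(If $g(z,y)-h(y,z)$ is infinite, (3.2) holds because $\Phi_p(z,y)$ does not depend on $p$.)

Suppose that no point satisfies (3.1), and let $x\in K$ be arbitrary. Choose $x^*\in F(x)$ and $y\in K$ with $\Phi_{x^*}(x,y)<0$. Put $z_n=\frac1n y+(1-\frac1n)x$ for $n\ge2$, and take $p_n\in F(z_n)$ converging weakly$^*$ to $x^*$. By (i), $f(z_n,y)=(1-\frac1n)f(x,y)$. Since $g(\cdot,y)-h(y,\cdot)$ is u.s.c., it follows that

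$$\Phi_{p_n}(x,y)<0\quad\text{and}\quad\Phi_{p_n}(z_n,y)<0\qquad\text{for all large }n. \tag{3.3}$$

The first inequality and convexity give

$$\Phi_{p_n}(x,z_n)\le\tfrac1n\,\Phi_{p_n}(x,y)<0,$$

so $x\notin G(z_n)$ for large $n$. As $x$ is arbitrary, *the values of $G$ have empty intersection.*

Now let $x=\sum_{i=1}^N\lambda_iy_i$ be any representation of $x$ as a convex combination of points of $K$ with positive weights. If $x$ were outside the closed set $\bigcup_iG(y_i)$, the same would be true of $z_n$ for large $n$. Then (3.2) and the second inequality in (3.3) would give

$$0=\Phi_{p_n}(z_n,z_n)\le\tfrac1n\,\Phi_{p_n}(z_n,y)+\bigl(1-\tfrac1n\bigr)\sum_{i=1}^N\lambda_i\,\Phi_{p_n}(z_n,y_i)<0. \tag{3.4}$$

Thus $x\in\bigcup_iG(y_i)$. As $x$ is arbitrary, *$G$ is a KKM mapping.* These two conclusions contradict Lemma 2.4 in the weak topology, and (3.1) is proved.

For the last assertion, note that $h>-\infty$ everywhere. Indeed, $h(u,v)=-\infty$ would force $h(u,\cdot)=-\infty$ on the segment $(u,v]$, contrary to $h(u,u)=0$ and lower semicontinuity. Let $x$ satisfy (3.1) and let $x^*\in F(x)$. Then $x\in\mathcal D(g)\cap\mathcal D(h)$, and Definition 2.3 with $\psi=\langle x^*,f(x,\cdot)\rangle+g(x,\cdot)$ turns (3.1) into (2.1). $\square$

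**Remark 3.2** (a) The sets $G(y)$ and the final use of maximal monotonicity are as in [7], whose proof also allows an arbitrary $x^*\in F(x)$. Moving along a segment is Minty's idea [8]. Applying quasimonotonicity near a point where the KKM property fails is the idea of Aussel and Hadjisavvas [1], used here in contrapositive form. Expanding a bifunction by convexity at a diagonal point is also classical; see [3] and, for instance, [5, Proposition 3.4].

(b) The simplification lies in how these ideas are combined. The single statement (3.3) replaces the two segment arguments of [7]. Inequality (3.4), which puts the violating point $y$ and the points $y_i$ into one convex combination, replaces the rest of Case (a) of that proof. The first argument of $\Phi_{p_n}$ is $z_n$ throughout (3.4), so the arguments of $g$ are never exchanged and (1.1) is not needed. We also obtain (3.1) directly, whereas Case (a) of [7] ends with the inequality in (2.1).

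For unbounded $K$ we use the coercivity conditions of [7].

**(A)** For some $n_0\in\mathbb N$, each $x\in K$ with $\|x\|>n_0$ admits $w\in K$ with $\|w\|<\|x\|$ and

$$\sup_{x^*\in F(x)}\langle x^*,f(x,w)\rangle+g(x,w)+h(x,w)\le0.$$

**(B)** The same condition holds with "$<0$" in place of "$\le0$".

The next result gives [7, Theorems 3.4 and 3.5] without (1.1). The proof is the usual truncation (cf. [2, 7]). We add a penalty term because maximal monotonicity is assumed on $K$, and not on the truncated set.

**Theorem 3.3** *Let $K\subset E$ be nonempty, closed and convex. Suppose that (i)–(iv) of Theorem 3.1 hold and that $h$ is maximal monotone. Under (A), problem (2.1) has a solution. Under (B), the set of its solutions $x$ is nonempty and bounded.*

*Proof* Assume (A), and fix $m>n_0$ such that $K_m=\{y\in K:\|y\|\le m\}$ is nonempty. Let $x$ satisfy (3.1) on $K_m$, and take $x^*\in F(x)$. Define convex functions on $K$ by

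$$\psi=\langle x^*,f(x,\cdot)\rangle+g(x,\cdot),\qquad\varphi=\psi-h(\cdot,x),\qquad\theta=\psi+h(x,\cdot).$$

Then $\varphi\ge0$ on $K_m$. There is $w\in K$ with $\|w\|<m$ and $\theta(w)\le0$: take $w=x$ if $\|x\|<m$, and use (A) otherwise. Since $\psi(w)<+\infty$ and, as before, $h>-\infty$, the number $c=\varphi(w)/(m-\|w\|)$ is finite and nonnegative.

For $y\in K\setminus K_m$ put

$$t=\frac{m-\|w\|}{\|y\|-\|w\|}\in(0,1),\qquad y_t=(1-t)w+ty\in K_m.$$

From $0\le\varphi(y_t)\le(1-t)\varphi(w)+t\varphi(y)$ we get $\varphi(y)\ge-c(\|y\|-m)$. Hence

$$\psi+c\max\{\|\cdot\|-m,\,0\}\ \ge\ h(\cdot,x)\quad\text{on }K.$$

In particular, $x\in\mathcal D(g)\cap\mathcal D(h)$. The left side is convex and vanishes at $x$, so maximal monotonicity gives $\theta\ge0$ on $K_m$. For $y\in K\setminus K_m$ we then have

$$0\le\theta(y_t)\le(1-t)\theta(w)+t\theta(y)\le t\theta(y).$$

Thus $x$ and $x^*$ solve (2.1). Finally, (B) implies (A) and excludes solutions with $\|x\|>n_0$. $\square$

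## 4 Examples

The first example shows that Theorem 3.1 implies Brouwer's fixed point theorem, even if (1.1) is imposed. This accounts for the presence of Lemma 2.4 in the proof.

**Example 4.1** Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $T:K\to K$ be Lipschitz with constant $L\ge1$. Take $F\equiv\{0\}$, $f(x,y)=y-x$, $h=0$ and

$$g(x,y)=\langle x-Tx,\,y-x\rangle+L|y-x|^2.$$

Conditions (i)–(iv) hold, and $g(x,y)+g(y,x)\ge(L-1)|y-x|^2\ge0$. Putting $y=x+t(Tx-x)$ with $0<t<1/L$ in (3.1) gives $Tx=x$. The case of continuous $T$ follows by uniform approximation.

When $T$ is the identity, $\Phi_0(x,y)$ and $\Phi_0(y,x)$ are both positive for $x\ne y$. So the bifunction of the problem need not be quasimonotone in the usual sense, which requires that $\Phi_0(x,y)>0$ imply $\Phi_0(y,x)\le0$.

The second example justifies the convention in Definition 2.3. If $g$ takes the value $+\infty$ and only real-valued $\psi$ are tested, problem (2.1) may have no solution, even under (1.1).

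**Example 4.2** Let $K=[0,1]^2$, $f(x,y)=y-x$ and $F\equiv\{(0,\frac12)\}$. Let $\chi$ equal $1$ at the origin and $0$ elsewhere, and put

$$h(x,y)=\sqrt{x_1}-\sqrt{y_1}-\chi(x)\,y_2,\qquad
g(x,y)=\begin{cases}(y_1-x_1)/\sqrt{x_1},&x_1>0,\\ 0,&x_1=y_1=0,\\ +\infty,&x_1=0<y_1.\end{cases}$$

Conditions (i)–(iv) and (1.1) hold. Here $\chi$ is convex because the origin is an extreme point of $K$.

Let $\psi$ be real-valued and convex, with $\psi(x)=0$ and $\psi\ge h(\cdot,x)$. Then $x\ne0$, since otherwise $\sqrt t\le\psi(t,0)\le t\psi(1,0)$ for all $t\in(0,1)$. For $y\ne0$ we therefore have $\psi(y)\ge h(y,x)=-h(x,y)$. Letting $t\downarrow0$ in

$$(1-t)\psi(0)\ge\psi(tx)\ge\sqrt{tx_1}-\sqrt{x_1}$$

gives $\psi(0)\ge-h(x,0)$ as well. So the implication in Definition 2.3 holds for every real-valued $\psi$.

Nevertheless, (2.1) fails at every $x\in K$. Take $y=(x_1/4,x_2)$ if $x_1>0$, take $y=0$ if $x_1=0<x_2$, and take $y=(0,1)$ if $x=0$. The left side of (2.1) equals $-\sqrt{x_1}/4$, $-x_2/2$ and $-1/2$, respectively.
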